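\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\proc}[1]{\textup{\textsc{#1}}}

\title{Multiple-Step Greedy Policies on a Budget:\\ The Minimax Loss of Search with a Learned Value and Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lookahead search is usually run on top of two learned objects, a value function and a policy. The theory of multiple-step greedy policies quantifies the gain from a deeper lookahead, but leaves its computation to an oracle. We determine how value, policy and computation combine. Suppose the value function has error $\epsilon$, the policy predicts optimal actions with a log-loss of $\iota$ nats per step, and each decision may use $N$ simulator queries. Then the minimax loss over stochastic MDPs of arbitrary size is $\Theta\big(\frac{\epsilon\,\iota}{(1-\gamma)\log N}\big)$, from a polynomial burn-in until the lookahead reaches the full horizon. It is attained by a soft $\kappa$-greedy policy of depth $\Theta(\log N/\iota)$. The key step is an exact sampler for this policy, whose cost is exponential in the log-loss accumulated over the lookahead but only polynomial in its depth.
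\end{abstract}

\section{Introduction}
Systems such as AlphaZero \cite{silver} choose an action by a search that a learned policy guides and a learned value function terminates. The multiple-step greedy policies of Efroni, Dalal, Scherrer and Mannor \cite{efroni_a,efroni_b} model such a search, and underlie several later algorithms \cite{tomar,protopapas}. Their guarantees improve with the depth of the lookahead, which is set by a parameter $\kappa$. A deeper lookahead is also harder to compute. In \cite{efroni_b} this cost is absorbed in the error of an oracle, and the choice of $\kappa$ is posed as an open question.

We answer this question by charging for every simulator query, and by optimizing over all planners. The resulting law is a product: the minimax loss is the value error, times the log-loss of the policy, divided by the logarithm of the budget (Section~\ref{sec:minimax}). In particular, a budget buys a fixed number of \emph{nats} of lookahead, however many steps these span. With deterministic dynamics this is familiar from Levin search \cite{levin,orseau18}. With random transitions, the general planners we know of branch at every step, including steps where the policy has no doubt. We construct a sampler that branches only when two draws from a policy disagree (Section~\ref{sec:sampler}). We then derive its performance bounds, with and without a value function (Section~\ref{sec:bounds}).

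\section{Preliminaries}
We consider a discounted Markov Decision Process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$. The state space is finite but arbitrarily large. Let $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)\ge2$. For a function $f$ on $\mathcal S$, write $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$. For a stationary policy $\pi$, let $P^\pi$ be its transition matrix and $v^\pi$ its value. For any function $g(s,a)$, write $g^\pi(s)=\sum_a\pi(a|s)g(s,a)$. The optimal value is $v^*$. Inequalities between vectors hold component-wise, and logarithms are natural.

The MDP comes with \emph{advice}: a value estimate $v$ and a prior policy $p$. The \emph{log-loss} of an action is
\[
\ell(s,a)=\log\frac1{p(a|s)} .
\]
A \emph{query} at $(s,a)$ returns $r(s,a)$, a sample $s'\sim P(\cdot|s,a)$, and the advice at $s$ and $s'$. As in \cite{kearns}, a \emph{planner} is a randomized algorithm that receives a state, makes queries and returns an action. It is run afresh at every state, so it defines a stationary policy. It has \emph{budget} $N$ if it makes at most $N$ queries in expectation from every state.

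\section{The $\kappa$-Greedy Policy and Its Cost}\label{sec:kappa}
For $\kappa\in[0,1]$, let
\[
\beta=\kappa\gamma,\qquad h=\frac1{1-\beta}\in[1,H],\qquad D^\pi_\kappa=(1-\beta)(I-\beta P^\pi)^{-1}.
\]
We call $h$ the depth of the lookahead. The $\kappa$-greedy policy with respect to $v$ maximizes the $\beta$-discounted sum of the temporal differences $r+\gamma Pv-v$ \cite[Appendix~A]{efroni_b}. The associated operator contracts with factor $\xi=1-h/H$ \cite{efroni_a}. If $\|v-v^*\|_\infty\le\epsilon$, the usual contraction argument therefore bounds the loss of this policy by $2\epsilon H/h$.

The question is which depth $N$ queries can pay for. Sparse sampling \cite{kearns} has a cost that does not depend on $|\mathcal S|$, but is exponential in the depth. Refinements exploit action gaps \cite{grill16}, entropy regularization \cite{grill19} or structured noise \cite{noise}. Multilevel Monte Carlo \cite{syed,beck} reduces the sampling overhead to a fixed factor per step. In the worst case, none of these guarantees reaches a depth beyond $O(\log N)$, and none improves with the quality of $p$.

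A prior policy is known to help in deterministic problems. Levin tree search finds a solution at a cost exponential in its total log-loss and linear in its length \cite{levin,orseau18}, and it can be combined with a heuristic \cite{orseau21}. Value-guided backtracking \cite{rohatgi} corrects an imperfect value function in the regularized deterministic case. These methods look for good \emph{paths}. Under random transitions a good path may only be a lucky one, and says little about the action that started it. The closest stochastic result we know of is due to Chen and Goldberg \cite{chen}. They solve optimal stopping to any fixed accuracy at a cost polynomial in the horizon.

We will measure the difficulty of a lookahead by the log-loss that a policy $\pi$ accumulates over it,
\[
\Lambda^\pi_\kappa=\sum_{t\ge0}(\beta P^\pi)^t\ell^\pi=h\,D^\pi_\kappa\ell^\pi .
\]

\section{The Minimax Loss of Search}\label{sec:minimax}
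In this section we state the main result. We first specify the quality of the advice.

\begin{defn}[Advice of quality $(\epsilon,\iota)$]\label{def:advice}
Let $0<\epsilon\le R$ and $0<\iota\le\log A$. The advice $(v,p)$ has quality $(\epsilon,\iota)$ if the following hold.
\begin{enumerate}
\item[(i)] $\|v-v^*\|_\infty\le\epsilon$, and $|r(s,a)+\gamma v(s')-v(s)|\le R$ for every possible transition.
\item[(ii)] Some optimal stationary policy $\pi^*$ satisfies $\sum_{t<n}(P^{\pi^*})^t\ell^{\pi^*}\le n\iota+\log A$ for all $n\ge1$.
\end{enumerate}
\end{defn}

Condition (ii) bounds an expected cross-entropy, which is the loss on which policy networks are trained. It allows $p$ to be confidently wrong from time to time. The uniform prior always satisfies it with $\iota=\log A$.

Fix $\gamma,A,R,\epsilon,\iota$, and let the planner know them. Let $\Loss(N)$ be the infimum, over planners of budget $N$, of the worst loss $\|v^*-v^\pi\|_\infty$ over all MDPs with advice of quality $(\epsilon,\iota)$.

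\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C>0$ such that the following holds for every $N\ge\big(\frac{2AR}{\epsilon\min\{\iota,1\}}\big)^C$.
\begin{enumerate}
\item If $\log N\le H\iota$, then
\[
c\,\frac{\epsilon\,\iota H}{\log N}\le\Loss(N)\le C\,\frac{\epsilon\,\iota H}{\log N}.
\]
\item If $\log N\ge H\iota\ge\log(AHR/\epsilon)$, then
\[
c\,\epsilon\,N^{-C/(H\iota)}\le\Loss(N)\le C\,\epsilon\,N^{-c/(H\iota)}.
\]
\end{enumerate}
The upper bounds use only queries at states already encountered. The lower bounds hold for deterministic MDPs, even if any state may be queried.
\end{theorem}

\emph{Proof sketch.} The full proof is in Appendix~\ref{app:minimax}. The lower bounds adapt the needle-in-a-haystack tree of \cite{kearns}. Place a binary fork about every $1/\iota$ steps, and let $p$ be uniform at the forks and certain elsewhere. After $O(\log N/\iota)$ steps the tree has many more than $N$ leaves. All of them but one cost $\epsilon$, and then the process restarts. The advice $v=0$ has error $\epsilon$ and does not reveal the good leaf, so the planner loses $\Omega(\epsilon)$ per round.

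Most of the work lies in the upper bounds. We must reach the same depth $\log N/\iota$ when every transition may be random and the difficult decisions are not marked. This is done in Sections~\ref{sec:sampler} and~\ref{sec:bounds}. \qed

\begin{remark}[Choice of $\kappa$]
In the first regime the optimal rate is attained with
\[
\frac1{1-\kappa\gamma}=\Theta\Big(\frac{\log N}{\iota}\Big).
\]
This depth depends on the policy and on the budget, and not on the value error. The law also gives the exchange rate between learning and search: halving either $\epsilon$ or $\iota$ has the same effect on the rate as squaring $N$.
\end{remark}

In the second regime the lookahead covers the whole horizon. The exponent $H\log A$ of the lower bound in \cite{kearns} is then replaced by $H\iota$, in both directions.

\section{Sampling a Soft $\kappa$-Greedy Policy}\label{sec:sampler}
We do not estimate the values of the lookahead problem. Instead, we connect this problem to a trivial one by a family of problems indexed by a \emph{level} $\theta\ge0$, and we sample derivatives with respect to the level.

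Fix a temperature $\tau>0$ and a number $L\ge\max\{1,\log h\}$. Let
\[
\tilde r(s,a)=\big(r(s,a)+\gamma P_av(s)-v(s)\big)/\tau .
\]
A \emph{visit} to a state $s$ draws a fresh estimate $\hat r\in\mathbb R^{\mathcal A}$ of $\tilde r(s,\cdot)$. We require that its law depend only on $s$, and that
\begin{equation}\label{eq:noise}
\E\max_a|\hat r(a)-\tilde r(s,a)|\le1/h .
\end{equation}
If temporal differences are bounded by $R$, it suffices to average $\lceil A(hR/\tau)^2\rceil$ samples per action.

At each state, fix a \emph{default} action that maximizes $p(\cdot|s)$. Let $d(s,a)=0$ for the default action and $d(s,a)=1$ for the others. Finally, let
\[
\Psi_\theta(y)=y+\log(1+e^{-y-\theta})-\log(1+e^{y-\theta}).
\]
This is a smooth, nondecreasing clipping of $y$ to $[-\theta,\theta]$, and $\Psi_0\equiv0$.

\begin{defn}[Level equations]\label{def:level}
Functions $(f_\theta)_{\theta\le2L}$ on $\mathcal S$ solve the level equations if $f_\theta=0$ for $\theta\le0$ and, at each state $s$ and for $\theta\in[0,2L]$,
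\begin{gather*}
q_\theta(a)=\hat r(a)-d(s,a)+\beta P_af_{\theta-d(s,a)}(s),\\
y_\theta=\log\sum_ap(a|s)e^{q_\theta(a)},\qquad f_\theta(s)=\E\,\Psi_\theta(y_\theta),
\end{gather*}
where the expectation is over $\hat r$. Let $\hat\pi_\theta(a)=p(a|s)e^{q_\theta(a)-y_\theta}$. The \emph{soft $\kappa$-greedy policy} is $\pi(\cdot|s)=\E\,\hat\pi_{2L}$.
\end{defn}

These are the KL-regularized Bellman equations \cite{geist} of the lookahead problem, with two changes. First, the clipping makes level $0$ trivial and keeps derivatives in $[-1,1]$, however inconsistent $v$ is. Second, an action other than the default is evaluated one level lower. This small delay will pay for the branching of the search.

The policy $\hat\pi_\theta$ evolves in $\theta$ by the replicator equation. Algorithm~\ref{alg:select} samples from a solution of that equation by a random tournament. This device is the ancestral selection graph of population genetics \cite{krone}, and it is related to the Bernoulli races of \cite{dughmi}. For us, its useful feature is that a match between identical candidates needs no information.

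\begin{algorithm}[ht]
\caption{$\proc{Select}(z_0,\proc{Coin},\theta)$}\label{alg:select}
\begin{algorithmic}[1]
\STATE $t\gets\theta-E$, where $E$ is exponential with rate $2$
\STATE \textbf{if} $t\le0$ \textbf{return} $i$ drawn with probability proportional to $e^{z_0(i)}$
\STATE $i,j\gets$ two independent calls of $\proc{Select}(z_0,\proc{Coin},t)$
\STATE \textbf{if} $i=j$ \textbf{return} $i$
\STATE \textbf{return} $i$ with probability $\frac12+\frac14\big(\proc{Coin}(i,t)-\proc{Coin}(j,t)\big)$, and $j$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
Let $z_0$ be a real function on a finite set. Suppose that calls of $\proc{Coin}$ are independent and take values in $[-1,1]$. Let $z_\theta(i)=z_0(i)+\int_0^\theta\E\,\proc{Coin}(i,t)\,dt$. Then $\proc{Select}(z_0,\proc{Coin},\theta)$ has the law $m_\theta\propto e^{z_\theta}$. Suppose also that a coin at level $t$ has expected cost at most $Ke^{\lambda t}$. Then the expected total cost of the coins is at most
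\begin{enumerate}
\item[(a)] $\frac4{\lambda-2}Ke^{\lambda\theta}$, if $\lambda>2$;
\item[(b)] $\frac12\big(1-m_\theta(i_0)\big)Ke^{\lambda\theta}$ for every element $i_0$, if $\lambda=20$.
\end{enumerate}
\end{lemma}

The planner is the procedure \proc{Act} in Algorithm~\ref{alg:planner}. The procedure \proc{Slope} is a rollout that returns an unbiased estimate of $\partial_\theta f_\theta(s)$, with values in $\{-1,0,1\}$. It uses tournaments to choose its actions and to decide when to stop, and their coins are rollouts at lower levels. Branching representations of nonlinear equations go back to McKean \cite{mckean}.

\begin{algorithm}[ht]
\caption{Soft $\kappa$-greedy planner (every call uses fresh randomness)}\label{alg:planner}
\begin{algorithmic}[1]
\STATE $\proc{Act}(s)$: visit $s$ to get $\hat r$, and \textbf{return} $\proc{Action}(2L)$
\STATE $\proc{Slope}(s,\theta)$:
\STATE \quad \textbf{if} $\theta\le0$ \textbf{return} $0$
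\STATE \quad visit $s$ to get $\hat r$; \ $B_+\gets\proc{Clip}_+(\theta)$; \ $B_-\gets\proc{Clip}_-(\theta)$
\STATE \quad \textbf{if} $B_+\ne B_-$ \textbf{return} $B_+-B_-$ \textbf{else return} $(1-B_+-B_-)\cdot\proc{Step}(\theta)$
\STATE \emph{\# The procedures below use the state $s$ and the estimate $\hat r$ of the current visit.}
\STATE $\proc{Next}(a,t)$: with probability $1-\beta$ \textbf{return} $0$;
\STATE \quad otherwise draw $s'\sim P(\cdot|s,a)$ and \textbf{return} $\proc{Slope}(s',t-d(s,a))$
\STATE $\proc{Action}(t)$: \textbf{return} $\proc{Select}(z_0,\proc{Next},t)$ on the support of $p(\cdot|s)$,
\STATE \quad with $z_0(a)=\log p(a|s)+\hat r(a)-d(s,a)$
\STATE $\proc{Step}(t)$: \textbf{return} $\proc{Next}(\proc{Action}(t),t)$
\STATE $\proc{Clip}_\pm(t)$: \textbf{return} $\proc{Select}(z_0,\proc{Coin},t)$ on $\{0,1\}$, with $z_0(0)=0$, $\proc{Coin}(0,\cdot)=1$,
\STATE \quad $z_0(1)=\pm\log\sum_ap(a|s)e^{\hat r(a)-d(s,a)}$ and $\proc{Coin}(1,\cdot)=\pm\proc{Step}(\cdot)$
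\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sampler}
For every MDP and every advice, the functions $f_\theta(s)=\int_0^\theta\E\,\proc{Slope}(s,t)\,dt$ solve the level equations. The procedure \proc{Act} samples exactly from the corresponding soft $\kappa$-greedy policy, and makes at most $he^{40L}$ visits in expectation.
\end{theorem}

The proofs are in Appendices~\ref{app:select} and~\ref{app:sampler}. The number of visits is \emph{linear} in the depth for the following reason. Let $u$ be the probability of leaving the default action at some step. The tournament at that step adds at most $u/2$ times the cost of a rollout. The delay saves almost $u$ times that cost, because lower levels are much cheaper. Hence no overhead compounds along the rollout.

The next lemma contains all that we need to know about the resulting policy (see Appendix~\ref{app:interface}).

\begin{lemma}\label{lem:interface}
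Let $\pi$ be the policy of \proc{Act}, let $w=f_{2L}$, and let $Q(s,a)=\tilde r(s,a)+\beta P_aw(s)$. Then $\|w\|_\infty\le2L$, and for all $s$ and $a$,
\begin{align}
w(s)&\le\max\{-L,\ Q^\pi(s)\}+4/h,\label{eq:A}\\
\min\{w(s),\ Q^\pi(s)\}&\ge\min\{L,\ Q(s,a)-4\ell(s,a)\}-2/h.\label{eq:B}
\end{align}
\end{lemma}

\section{Performance Bounds}\label{sec:bounds}
By Lemma~\ref{lem:interface}, the planner competes with any policy at a price of $4\tau$ per nat of log-loss, as long as the relevant values stay within $\tau L$ of $v$. We use this in two ways.

\subsection{Planning with a Value Function}
Fix an optimal policy $\pi^*$ with finite log-loss. For distributions $\mu,\rho$ on $\mathcal S$, let $C(\mu,\rho)$ be the smallest number such that $(1-\gamma)\mu(I-\gamma P^{\pi'})^{-1}\le C(\mu,\rho)\rho$ for all stationary $\pi'$. It is at most the concentrability coefficient $C^{(1)}(\mu,\rho)$ of \cite{scherrer,efroni_b}. The following theorem is proved in Appendix~\ref{app:kappa}.

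\begin{theorem}\label{thm:kappa}
Assume condition (i) of Definition~\ref{def:advice}. Let $\kappa\in[0,1]$ and $b\ge\max\{2,\log(AhR/\epsilon)\}$. With $\tau=\epsilon/b$ and $L=12b$, Algorithm~\ref{alg:planner} has budget $e^{500b}$, and its policy $\pi$ satisfies the following.
\begin{enumerate}
\item If $\|\Lambda^{\pi^*}_\kappa\|_\infty\le b$, then $\|v^*-v^\pi\|_\infty\le27\,\epsilon H/h$.
\item For any distributions $\mu$ and $\nu$, with $\nu_\kappa=\nu D^{\pi^*}_\kappa$,
\[
\mu(v^*-v^\pi)\le C(\mu,\nu_\kappa)\,\epsilon H\Big(\frac{30}h+\frac{4\,\nu_\kappa\ell^{\pi^*}}b\Big).
\]
\end{enumerate}
\end{theorem}

The first statement recovers the guarantee of the exact $\kappa$-greedy policy up to a constant factor. Its cost is $\exp(O(\|\Lambda^{\pi^*}_\kappa\|_\infty))\cdot\mathrm{poly}(A,h,R/\epsilon)$. The second statement needs no uniform bound on the log-loss. It involves only the average log-loss on optimal trajectories started from $\nu$. Thus, the upper bound keeps its product form in a distributional setting like that of \cite{efroni_b}.

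\subsection{Planning without a Value Function}
With $v=0$ and $\kappa=1$, the planner becomes a stochastic counterpart of Levin search. In this case we assume nothing about $p$, and no concentrability coefficient appears (see Appendix~\ref{app:levin}).

\begin{theorem}\label{thm:levin}
Suppose that all policies have values in $[0,V]$, and let $L\ge\max\{1,\log H\}$. With $v=0$, $\kappa=1$ and $\tau=V/L$, Algorithm~\ref{alg:planner} has budget $A^2e^{45L}$. Its policy $\pi$ satisfies, for every stationary policy $\pi'$ and every state $s$,
\[
v^\pi(s)\ge v^{\pi'}(s)-\frac VL\Big(4\Lambda^{\pi'}_1(s)+6\Big).
\]
\end{theorem}

Hence, $A^2\exp\big(O((1+\Lambda)/\delta+\log H)\big)$ queries suffice to come within $\delta V$ of every policy whose expected discounted log-loss is at most $\Lambda$.

\begin{remark}[Sparse interventions]
Consider a problem in which one either waits or intervenes, at most $k$ times along any trajectory. Let $p$ intervene with probability $1/H$. Then $\Lambda^{\pi'}_1\le k\log H+2$ for every admissible $\pi'$, so $H^{O(k/\delta)}$ queries give a $\delta V$-optimal policy. The case $k=1$ is the discounted analogue of the approximation scheme for optimal stopping in \cite{chen}.
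\end{remark}

\section{Discussion and Future Work}
We gave the tradeoff in $\kappa$ an explicit cost and solved it up to constant factors. The value function sets the size of the mistake that a search can make. The policy and the budget together set how often it is made. Random transitions do not change this law, because a search needs to branch only where its policy is uncertain.

The results have limitations. The constants in the exponents are large and we did not optimize them, so we do not offer Algorithm~\ref{alg:planner} as a practical method. The error of the value function is measured in max-norm. The log-loss also charges $p$ for spreading its mass over equally good actions, and it would be interesting to know how much of this charge can be avoided. Finally, the leading constant in Theorem~\ref{thm:minimax} remains open, as does the corresponding law for two-player games.

\appendix

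\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
The recursive calls form a Yule tree of rate $2$, run from level $\theta$ down to level $0$. This tree is almost surely finite. The expected number of its branch points in $[t,t+dt]$ is $2e^{2(\theta-t)}dt$.

Let $m_\theta$ be the law of the output, and let $\dot z_t(i)=\E\,\proc{Coin}(i,t)$. At a branch point at level $t$, the two candidates are independent with law $m_t$. The winner is therefore $i$ with probability
\begin{align*}
F_t(i)&=m_t(i)^2+2\sum_{j\ne i}m_t(i)m_t(j)\Big(\frac12+\frac{\dot z_t(i)-\dot z_t(j)}4\Big)\\
&=m_t(i)+\frac12m_t(i)\Big(\dot z_t(i)-\sum_jm_t(j)\dot z_t(j)\Big).
\end{align*}
Conditioning on the first exponential variable gives $m_\theta=e^{-2\theta}m_0+\int_0^\theta2e^{-2(\theta-t)}F_t\,dt$. Hence $m$ is absolutely continuous, and almost everywhere
\[
\dot m_t(i)=2\big(F_t(i)-m_t(i)\big)=m_t(i)\Big(\dot z_t(i)-\sum_jm_t(j)\dot z_t(j)\Big).
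\]
The last sum does not depend on $i$, and $m_0\propto e^{z_0}$. Integrating gives $m_\theta\propto e^{z_\theta}$.

Each branch point uses at most two coins. The expected cost is thus at most $\int_0^\theta4e^{2(\theta-t)}Ke^{\lambda t}dt$, which proves (a).

For (b), the coins are used only if the candidates differ, and then at least one of them is not $i_0$. Since $|\dot z|\le1$, we have $m_t(i)\le e^{2(\theta-t)}m_\theta(i)$ for every $i$. So the candidates differ with probability at most $2e^{2(\theta-t)}(1-m_\theta(i_0))$. The expected cost is at most
\[
8\big(1-m_\theta(i_0)\big)\int_0^\theta e^{4(\theta-t)}Ke^{20t}dt\le\frac12\big(1-m_\theta(i_0)\big)Ke^{20\theta}.
\]
\qed

\section{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}
Here the cost of a call is its expected number of visits. We first prove termination by a crude bound that does not use the laws of the outputs. We then identify these laws, and use them to sharpen the bound.

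\subsection{Termination}
Choose $\lambda>2$ so large that $\eta=4/(\lambda-2)$ satisfies $\alpha:=(1+2\eta)(1+\eta)\beta<1$, and let $K=1/(1-\alpha)$. Truncate the algorithm by letting any call of \proc{Slope} nested more than $j$ deep return $0$ at once. We claim that the truncated $\proc{Slope}(s,\theta)$ costs at most $Ke^{\lambda\theta}$.

This is clear for $j=0$. If it holds for $j-1$, then $\proc{Next}(a,t)$ costs at most $\beta Ke^{\lambda t}$. By Lemma~\ref{lem:select}(a), $\proc{Step}(t)$ costs at most $(1+\eta)\beta Ke^{\lambda t}$. By the same bound for the two calls of \proc{Clip}, $\proc{Slope}(s,\theta)$ costs at most $1+\alpha Ke^{\lambda\theta}\le Ke^{\lambda\theta}$. This proves the claim.

The truncation changes a run only if the truncated run makes at least $j$ visits. This has probability at most $Ke^{\lambda\theta}/j$. Hence the algorithm terminates almost surely, and by Fatou's lemma it obeys the same cost bound.

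\subsection{The Law of the Output}
The output of \proc{Slope} lies in $\{-1,0,1\}$. Let $g_t(s)$ be its mean, so that $f_\theta=\int_0^\theta g_t\,dt$ and $g_t=0$ for $t\le0$. Define $q_\theta,y_\theta,\hat\pi_\theta$ from this $f$ as in Definition~\ref{def:level}. It remains to check that $f_\theta(s)=\E\,\Psi_\theta(y_\theta)$.

Condition on the estimate $\hat r$ of the current visit. Derivatives below are taken for almost every $t$. The mean of $\proc{Next}(a,t)$ is $\beta P_ag_{t-d(s,a)}(s)=\dot q_t(a)$. By Lemma~\ref{lem:select}, $\proc{Action}(t)$ has the law $\hat\pi_t$ for every $t$. This proves the claim about the law of \proc{Act}. It also shows that the mean of $\proc{Step}(t)$ is $\sum_a\hat\pi_t(a)\dot q_t(a)=\dot y_t$.

Applying Lemma~\ref{lem:select} again, $\proc{Clip}_\pm(t)$ equals $1$ with probability
\[
\sigma_\pm(t)=\frac{e^{\pm y_t-t}}{1+e^{\pm y_t-t}}.
\]
If $B_+\ne B_-$, then $1-B_+-B_-=0$. So in all cases, \proc{Slope} returns $B_+-B_-$ plus $1-B_+-B_-$ times an independent call of \proc{Step}. Its conditional mean is
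\[
\sigma_+-\sigma_-+(1-\sigma_+-\sigma_-)\dot y_t=\dot y_t-\sigma_-(\dot y_t+1)-\sigma_+(\dot y_t-1)=\frac d{dt}\Psi_t(y_t).
\]
Integrating over $[0,\theta]$, using $\Psi_0\equiv0$ and averaging over $\hat r$ gives $f_\theta(s)=\E\,\Psi_\theta(y_\theta)$.

\subsection{The Number of Visits}
Now let $K$ be the smallest number such that $\proc{Slope}(s,\theta)$ costs at most $Ke^{20\theta}$ for all $s$ and all $\theta\le2L$. It is finite by the first part.

Condition again on $\hat r$. Let $u$ be the mass that $\hat\pi_t$ puts outside the default action. We apply Lemma~\ref{lem:select}(b) with $i_0$ the default action, and use that the other actions lower the level by one. The cost of $\proc{Step}(t)$ is then at most
\[
\Big(\frac u2+(1-u)+ue^{-20}\Big)\beta Ke^{20t}\le\beta Ke^{20t}.
\]

Let $\sigma=\sigma_+(\theta)+\sigma_-(\theta)$, which is at most $1$ for $\theta\ge0$. By Lemma~\ref{lem:select}(b) with $i_0=0$, the two calls of \proc{Clip} together cost at most $\frac\sigma2\beta Ke^{20\theta}$. Their outputs are independent, so they differ with probability $\sigma-2\sigma_+\sigma_-\ge\sigma-\sigma^2/2\ge\sigma/2$. In that case the final \proc{Step} is not called. Thus $\proc{Slope}(s,\theta)$ costs at most
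\[
1+\frac\sigma2\beta Ke^{20\theta}+\Big(1-\frac\sigma2\Big)\beta Ke^{20\theta}\le(1+\beta K)e^{20\theta}.
\]
It follows that $K\le1+\beta K$, that is, $K\le h$. By Lemma~\ref{lem:select}(b), \proc{Act} costs at most $1+\frac12he^{40L}\le he^{40L}$. \qed

\paragraph{From visits to queries.} The procedure \proc{Next} need not draw $s'$ when $t-d(s,a)\le0$. Every other draw starts a visit. So if $\hat r$ averages $n$ samples per action, each visit accounts for at most $An+1$ queries.

\section{Proof of Lemma~\ref{lem:interface}}\label{app:interface}
Since $|g_t|\le1$, we have $\|w\|_\infty\le2L$ and $\|f_{2L-1}-w\|_\infty\le1$. Fix $s$, drop the level $2L$ from the notation, and let $\zeta=\max_a|\hat r(a)-\tilde r(s,a)|$. Then
\[
Q(s,a)-2d(s,a)-\zeta\le q(a)\le Q(s,a)+\zeta .
\]
An action other than the default has $p(a|s)\le1/2$, so $2d\le3\ell$. Moreover, $y\ge q(a)-\ell(s,a)$ for every $a$, and $y=\sum_a\hat\pi(a)q(a)-\mathrm{KL}(\hat\pi\,\|\,p(\cdot|s))$. Therefore, for every $a$,
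\begin{equation}\label{eq:y}
Q(s,a)-4\ell(s,a)-\zeta\le y\le\sum_{a'}\hat\pi(a')Q(s,a')+\zeta .
\end{equation}
The function $\Psi=\Psi_{2L}$ is nondecreasing, and $\log(1+e^{-L})\le1/h$. Hence
\begin{equation}\label{eq:psi}
\min\{y,L\}-1/h\le\Psi(y)\le\max\{y,-L\}+1/h .
\end{equation}
Recall that $w(s)=\E\,\Psi(y)$ and $\E\zeta\le1/h$. The left inequalities in \eqref{eq:y} and \eqref{eq:psi} give \eqref{eq:B} for $w(s)$. Taking expectations in \eqref{eq:y} gives \eqref{eq:B} for $Q^\pi(s)$.

For \eqref{eq:A}, let $\bar y$ be the deterministic value of $y$ when $\hat r$ is replaced by $\tilde r(s,\cdot)$. Then $|y-\bar y|\le\zeta$, so \eqref{eq:psi} gives $w(s)\le\max\{\bar y,-L\}+2/h$. By \eqref{eq:y}, $\bar y\le\E y+1/h\le Q^\pi(s)+2/h$. \qed

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}
We use $n=\lceil A(hRb/\epsilon)^2\rceil$ samples per action, which ensures \eqref{eq:noise}. Since $AhR/\epsilon\le e^b$, the budget is at most $(An+1)he^{480b}\le e^{500b}$.

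Let $x=(v^*-v)/\tau$, so that $\|x\|_\infty\le b$. By the Bellman equation, $\tilde r(s,a)\le x(s)-\gamma P_ax(s)$, with equality for optimal actions. Since $0\le\gamma-\beta\le1/h$,
\begin{equation}\label{eq:Q}
Q(\cdot,a)\le x+\beta P_a(w-x)+\frac bh\quad\text{for all }a,\qquad Q^{\pi^*}\ge x+\beta P^{\pi^*}(w-x)-\frac bh .
\end{equation}

\paragraph{The upper clip is inactive.} Let $m=\max_s(w-x)(s)$. By \eqref{eq:A} and \eqref{eq:Q}, we have $m\le\max\{b-L,\ \beta m+b/h\}+4/h$. In either case,
\begin{equation}\label{eq:up}
w-x\le b+4 .
\end{equation}
Then \eqref{eq:Q} gives $Q\le2b+4\le L$, so the minimum with $L$ in \eqref{eq:B} can be dropped.

\paragraph{The log-loss bounds the Bellman deficit.} Let $\Delta=\max\{w-Q^\pi,0\}$, so that $\min\{w,Q^\pi\}=w-\Delta$. We average \eqref{eq:B} over $a\sim\pi^*$ and use \eqref{eq:Q} to get
\[
(I-\beta P^{\pi^*})(w-x)\ge\Delta-4\ell^{\pi^*}-(b+2)/h .
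\]
Multiplying by the nonnegative matrix $(I-\beta P^{\pi^*})^{-1}=hD^{\pi^*}_\kappa$ yields
\begin{equation}\label{eq:down}
w-x\ge hD^{\pi^*}_\kappa\Delta-4\Lambda^{\pi^*}_\kappa-(b+2).
\end{equation}

\paragraph{The deficit bounds the loss.} By the definition of $\Delta$,
\[
\tilde r^\pi\ge(I-\gamma P^\pi)w+(\gamma-\beta)P^\pi w-\Delta .
\]
Also, $(v^\pi-v)/\tau=(I-\gamma P^\pi)^{-1}\tilde r^\pi$, $\|w\|_\infty\le24b$ and $(\gamma-\beta)H=H/h-1$. Therefore
\begin{equation}\label{eq:loss}
\frac{v^*-v^\pi}\tau\le x-w+24b\Big(\frac Hh-1\Big)+(I-\gamma P^\pi)^{-1}\Delta\le25b\frac Hh+(I-\gamma P^\pi)^{-1}\Delta .
\end{equation}

For the first statement, \eqref{eq:down} gives $w\ge-6b-2>-L+4/h$. So the maximum in \eqref{eq:A} is attained by $Q^\pi$, and $\Delta\le4/h\le2b/h$. Substituting in \eqref{eq:loss} and using $\tau b=\epsilon$ gives the bound $27\epsilon H/h$.

For the second statement, \eqref{eq:up} and \eqref{eq:down} give $hD^{\pi^*}_\kappa\Delta\le5b+4\Lambda^{\pi^*}_\kappa$. Hence $\nu_\kappa\Delta\le5b/h+4\nu_\kappa\ell^{\pi^*}$. Since $\Delta\ge0$, we have $\mu(I-\gamma P^\pi)^{-1}\Delta\le H\,C(\mu,\nu_\kappa)\,\nu_\kappa\Delta$. We conclude by \eqref{eq:loss} and $C(\mu,\nu_\kappa)\ge1$. \qed

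\section{Proof of Theorem~\ref{thm:levin}}\label{app:levin}
The assumption on the values implies $|r|\le V$. So $n=\lceil AH^2L^2\rceil$ samples per action ensure \eqref{eq:noise}, and the budget is at most $(An+1)He^{40L}\le3A^2H^3L^2e^{40L}\le A^2e^{45L}$. Here $\beta=\gamma$, $h=H$ and $\tilde r=r/\tau$.

Let $z=v^\pi/\tau\ge0$ and $m=\max_s(w-z)(s)$. Then $Q^\pi=z+\gamma P^\pi(w-z)$, and \eqref{eq:A} gives $m\le\max\{0,\gamma m\}+4/H$. Thus $w\le z+4$.

Let $z'=v^{\pi'}/\tau-4\Lambda^{\pi'}_1\le L$. The claim is trivial where $z'=-\infty$. The remaining states form a set that $\pi'$ never leaves, and we let $m'$ be the maximum of $z'-w$ over it. On this set,
\[
\max_a\big(Q(\cdot,a)-4\ell(\cdot,a)\big)\ge Q^{\pi'}-4\ell^{\pi'}=z'+\gamma P^{\pi'}(w-z')\ge z'-\gamma m' .
\]
By \eqref{eq:B}, $m'\le\max\{0,\gamma m'\}+2/H$, so $m'\le2$. Together, the two bounds give $z\ge z'-6$, which is the claim. \qed

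\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper Bound in the First Regime}
Let $b=(\log N)/500$, and choose $\kappa$ so that $h=\min\{H,\ b/(2\iota)\}$. If $C\ge1000$, then $b\ge2\log\frac{2AR}{\epsilon\min\{\iota,1\}}$. This implies $b\ge2$, $b\ge2\log A$ and $h\ge1$. Since $\log h\le b/2+\log(1/\iota)$, it also implies $b\ge\log(AhR/\epsilon)$.

By summation by parts and condition (ii),
\begin{equation}\label{eq:abel}
\Lambda^{\pi^*}_\kappa=(1-\beta)\sum_{n\ge1}\beta^{n-1}\sum_{t<n}(P^{\pi^*})^t\ell^{\pi^*}\le h\iota+\log A ,
\end{equation}
which is at most $b$. Theorem~\ref{thm:kappa} now gives, for every $N$ above the burn-in,
\begin{equation}\label{eq:first}
\Loss(N)\le27\,\epsilon\max\Big\{1,\ \frac{1000\,H\iota}{\log N}\Big\}.
\end{equation}

\subsection{Upper Bound in the Second Regime}
We use the planner to halve the error of the advice, and iterate. Assume $H\iota\ge\log(AHR/\epsilon)$, so that $H\iota\ge\max\{1,\log A\}$. Take $\kappa=1$, $b=20H\iota$ and $L=12b$. By \eqref{eq:abel}, $\Lambda^{\pi^*}_1\le2H\iota\le b$.

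As $\beta=\gamma$, the terms $b/h$ in \eqref{eq:Q} are absent. Inequalities \eqref{eq:up} and \eqref{eq:down} then read
\[
-8H\iota-2\le w-x\le4 .
\]
Hence $\|w-x\|_\infty\le b/2$, that is, $\|v+\tau w-v^*\|_\infty\le\epsilon/2$. This bound and the loss bound of Theorem~\ref{thm:kappa} use the estimates $\hat r$ only through \eqref{eq:noise}.

Let $v_0=v$, $\epsilon_i=2^{-i}\epsilon$ and $\tau_i=\epsilon_i/b$. Stage $i$ is Algorithm~\ref{alg:planner} with advice $v_i$ and temperature $\tau_i$. Let $w_i$ be its function $w$, and set $v_{i+1}=v_i+\tau_iw_i$. By induction $\|v_i-v^*\|_\infty\le\epsilon_i$, and the policy of stage $i$ has loss at most $27\epsilon_i$.

It remains to implement \eqref{eq:noise} at stage $i$. The quantity to be estimated is
\[
(r+\gamma P_av-v)+\sum_{j<i}\tau_j(\gamma P_aw_j-w_j).
\]
If $U$ is uniform on $[0,2L]$, then $2L\cdot\proc{Slope}(s,U)$ at stage $j$ is an unbiased estimate of $w_j(s)$. So the $j$-th term has an unbiased estimate bounded by $48\epsilon_j$, which uses one query and two calls to stage $j$. We average $n16^{i-j}$ independent copies of it, and $n4^i$ samples of the first term. The total variance is at most
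\[
\frac{\epsilon_i^2}n\Big(\frac{R^2}{\epsilon^2}+48^2\sum_{k\ge1}4^{-k}\Big)\le\frac{800R^2\epsilon_i^2}{\epsilon^2n}.
\]
Thus $n=\lceil800A(HRb/\epsilon)^2\rceil$ ensures \eqref{eq:noise}.

Let $N_i\ge1$ be the largest expected number of queries of \proc{Act}, or of \proc{Slope} at a level at most $2L$, at stage $i$. By Theorem~\ref{thm:sampler},
\[
N_i\le M\Big(16^i+\sum_{j<i}16^{i-j}N_j\Big),\qquad M=3AnHe^{40L}.
\]
By induction, $N_i\le16^iM(1+M)^i\le e^{C_1H\iota(i+1)}$ for an absolute constant $C_1$.

If $\log N\ge C_1H\iota$, we take $i+1=\lfloor\log N/(C_1H\iota)\rfloor$ and obtain $\Loss(N)\le108\,\epsilon\,2^{-\log N/(C_1H\iota)}$. If $H\iota\le\log N<C_1H\iota$, then \eqref{eq:first} gives $\Loss(N)=O(\epsilon)$, which also has the required form.

\subsection{Lower Bounds}
Let
\[
m=\max\{2,\lfloor e^\iota\rfloor\}\le A,\qquad u=\Big\lceil\frac{\log m}\iota\Big\rceil,\qquad k=\Big\lceil\frac{\log(64N)}{\log m}\Big\rceil .
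\]
Since $m^2\ge e^\iota$, we have $u\le2(\log m)/\iota$. Since $N\ge\max\{64,m\}$, we have $k\le3\log N/\log m$. Hence $n_0:=ku\le6(\log N)/\iota$.

The MDP is a deterministic tree of depth $n_0$. The states at depths $0,u,\dots,(k-1)u$ are forks with $m$ children. At a fork, actions $1,\dots,m$ lead to distinct children, the other actions copy action $1$, and $p$ is uniform on $\{1,\dots,m\}$. At every other state all actions have the same effect, and $p$ is the point mass on action $1$. Each of the $m^k\ge64N$ leaves leads back to the root. Leaving a leaf gives reward $-\epsilon$, except at one secret leaf, where it gives $0$. All other rewards are $0$, and the value estimate is $v=0$.

We have $v^*\in[-\epsilon,0]$, with $v^*=0$ at the root, so condition (i) holds. Any $n$ consecutive steps contain at most $n/u+1$ forks. An optimal policy supported on $p$ therefore accumulates log-loss at most $(n/u+1)\log m\le n\iota+\log A$, which is condition (ii).

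Draw the secret leaf uniformly, and run a planner of budget $N$ at the root. By Markov's inequality, stopping it after $8N$ queries changes its output with probability at most $1/8$. Compare the stopped run with a stopped run, using the same random bits, on the tree in which every leaf gives $-\epsilon$. The latter run is independent of the secret leaf. It queries that leaf with probability at most $8N/m^k\le1/8$, and otherwise the two runs coincide. It also moves towards that leaf with probability at most $1/m\le1/2$.

Hence, for some secret leaf, the planner moves away from it at the root with probability at least $1/4$. The same happens at every return to the root, so
\[
\Loss(N)\ge\frac\epsilon4\cdot\frac{\gamma^{n_0}}{1-\gamma^{n_0+1}}\ge\frac\epsilon4\cdot4^{-n_0/H}\max\Big\{1,\ \frac H{2n_0}\Big\},
\]
where we used $\gamma^H\ge1/4$. If $\log N\le H\iota$, then $n_0\le6H$, and this is at least $c\,\epsilon\iota H/\log N$. In all cases it is at least $\frac\epsilon4N^{-9/(H\iota)}$. \qed

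\end{document}
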